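# Finding Near-Optimal Linear Strategies for And-Or Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

*An and-or tree over independent tests, each with a known cost and success probability, can be evaluated by a* linear strategy*: fix an order of the tests, and skip any test that is irrelevant when its turn comes. Greiner, Hayward, Jankowska and Molloy asked whether the order of least expected cost can be found efficiently. We prove that this task is strongly NP-hard at depth three, the first depth not known to be easy.*

*Our main result is that the best order can nevertheless be approximated arbitrarily well, whatever the costs and probabilities. We give a deterministic approximation scheme that runs in polynomial time on trees of any fixed depth, and in quasi-polynomial time on all and-or trees. It rests on a "Restart Theorem", which shows that a near-optimal order can be assembled from short plans for rooted subtrees, each of which ignores the work done by its predecessors.*

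*We also determine, up to logarithmic factors, how much can be lost by insisting on a fixed order. On unit-cost trees with n tests the loss can be a factor of $\Omega(n/\log^5 n)$. The previous bound was $n^{1/3-o(1)}$.*

**Keywords:** satisficing search, and-or tree, linear strategy, approximation scheme, computational complexity

## 1 Introduction

A bank approves a loan if the applicant passes a credit check and either has a guarantor or owns a house that passes an appraisal:

$$\texttt{Approve}\iff \texttt{Credit}\wedge(\texttt{Guarantor}\vee(\texttt{Owner}\wedge\texttt{Appraisal})).$$

Suppose that the tests C, G, O, A cost $4,1,1,20$ and succeed independently with probabilities $0.5, 0.1, 0.5, 0.5$. Each test is handled at its own desk, and all files visit the desks in the same order. A clerk passes a file along untouched if the test can no longer affect the decision. How should the desks be arranged?

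Among the orders that finish one subexpression before beginning another, the best is ⟨C,G,O,A⟩, with expected cost $9.45$. The order ⟨G,O,C,A⟩ does better, at
$$1+0.9+4(0.55)+20(0.225)=8.6 .$$
It starts on the disjunction, leaves it, and comes back. In a large tree such interruptions can be useful at every level, and their timing couples distant parts of the tree.

Greiner, Hayward, Jankowska and Molloy [GHJM06] call a fixed order with skipping a *linear strategy*. The first open question in their conclusion is whether the best linear strategy can be computed efficiently. This paper answers that question for exact computation, and gives approximation schemes for the problem.

### 1.1 Overview

After the definitions in §2, we show in §3 that the best linear strategy can cost $\Omega(n/\log^5 n)$ times as much as an unrestricted strategy. In §4 we show that finding it is strongly NP-hard at depth three.

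The main result is in §5. For an input of $N$ bits describing a tree with $n$ tests and depth $d$, we find a linear strategy within a factor $1+\varepsilon$ of the best one in time
$$(N/\varepsilon)^{O(\min\{d^3,\ \log^5(n/\varepsilon)\}/\varepsilon^2)} .$$
Out-degrees, costs and probabilities are unrestricted. Short proofs appear in the text, and the others in the appendices.

### 1.2 Related Work

At depth at most two, a depth-first linear strategy is optimal among all strategies and can be found by sorting [BÜ00, GHJM06]. On deeper trees, the best depth-first strategy can cost $n^{1-o(1)}$ times as much as the best linear one [GHJM06, §4]. Ordering the tests by cost is always within a factor $n$ of the unrestricted optimum [KKM05]. We know of no earlier sublinear approximation ratio for the best linear strategy.

**Table 1: Results on linear strategies**

| Question | Earlier work | This paper |
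|---|---|---|
| Exact, depth $\le 2$ | $O(n\log n)$ time | |
| Exact, depth $\ge3$ | open | strongly NP-hard (Theorem 4) |
| Approximate, fixed depth | factor $n$ | $1+\varepsilon$, polynomial time (Theorem 9) |
| Approximate, any depth | factor $n$ | $1+\varepsilon$, quasi-polynomial time (Theorem 9) |
| Worst ratio to the unrestricted optimum | between $n^{1/3-o(1)}$ and $n$ | $\Omega(n/\log^5n)$ (Theorem 3) |

The same ordering problem arises in column-oriented databases. There Kim, Ileri and Madden [KIM20] give an optimal method for depth two and a heuristic for deeper expressions. It is also the problem of minimizing the weighted average path length [BSM05] of an ordered binary decision diagram for a read-once formula.

Linear strategies differ from *non-adaptive* strategies, which stop when the root is determined but skip nothing before then. Happach, Hellerstein and Lidbetter [HHL20] give an 8-approximation for the best non-adaptive strategy under unit costs. In that model, all tests share one probability of being needed at a given time. With skipping, every rooted subtree has its own. The two optima can differ by a nearly linear factor, as they do on the formulae of Hellerstein, Kletenik, Liu and Witter [HKLW22, Theorem 6].

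Several of our tools have precedents:

- The trees in §3 combine the branching construction of [HKLW22] with the expensive, almost surely true subtrees of [GHJM06].
- The prices in §4 follow the amortized analysis of Pandora's problem in [KWW16].
- Paying again for earlier work, in order to separate time scales, is used for minimum latency problems by Sitters [Sit14].
- Our dyadic partitions resemble the quantile summaries of [SBAS04].
- Rounding the entries of a dynamic program goes back to [IK75].

The main new difficulty is that every node has its own time scales, and the losses must stay small along paths of up to $n$ nodes.

## 2 Definitions

An and-or tree $T$ has $n\ge2$ leaves. Each leaf is a test $\ell$ with rational cost $c(\ell)>0$ and rational success probability $p(\ell)\in(0,1)$. The tests are independent. Every internal node is an and-node or an or-node with at least two children; the two types need not alternate. The *depth* is the largest number of internal nodes on a root-to-leaf path. We write $T_v$ for the subtree rooted at $v$, and $N$ for the input length in bits.

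**Definition 1** *Suppose that the outcomes of a set $S$ of tests are revealed. A node is **proved** if it is true when all tests outside $S$ are set to false. It is **refuted** if it is false when all those tests are set to true. In either case it is **determined**.*

*A **strategy** performs tests, chosen adaptively, until the root is determined. A **linear strategy** goes through a fixed order of all the tests, and performs each one unless the tests already performed determine one of its ancestors.* □

Let $\mathrm{OPT}(T)$ and $\mathrm{LIN}(T)$ be the least expected costs of a strategy and of a linear strategy.

The *state* of $v$ at $S$ is the triple $s_v(S)=(x_v(S),y_v(S),f_v(S))$. Here $x_v$ is the probability that $v$ is not refuted, and $y_v$ is the probability that it is not proved. The flag $f_v$ is $0$ if $S$ contains all tests of $T_v$, and $1$ otherwise. The state of an and-node is obtained from the states $(x_i,y_i,f_i)$ of its children $v_i$ by

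$$x=\prod_i x_i,\qquad y=1-\prod_i(1-y_i),\qquad f=\max_i f_i. \tag{1}$$

For a test $\ell$ of $T_v$ outside $S$, let $g_v(\ell,S)$ be $c(\ell)$ times the probability that no ancestor of $\ell$ in $T_v$ is determined. For every other test, let $g_v(\ell,S)=0$. If one child of an and-node $v$ is undetermined, then $v$ is determined exactly when another child is refuted. Hence

$$g_v(\ell,S)=g_{v_i}(\ell,S)\prod_{j\ne i}x_{v_j}(S)\qquad\text{for }\ell\text{ in }T_{v_i}. \tag{2}$$

For or-nodes, exchange $x$ and $y$. The same exchange applies to every construction below that is stated only for and-nodes.

By (1) and (2), the quantities $x_v,y_v,f_v,g_v$ never increase as $S$ grows. We call this *monotonicity*.

**Observation 2** *The linear strategy with order $\ell_1,\dots,\ell_n$ has expected cost $\sum_t g_{\rm root}(\ell_t,\{\ell_1,\dots,\ell_{t-1}\})$.*

**Proof:** Every test skipped before $\ell_t$ lies below a node that the performed tests determine. Revealing the skipped tests therefore changes the status of no node outside those determined subtrees. So $\ell_t$ has a determined ancestor given the performed tests if and only if it has one given all earlier tests. □

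### 2.1 Other Notation

A *list* is a sequence of tests, possibly with repetitions. For a list $B=(\ell_1,\dots,\ell_k)$, put
$$C_v(B\mid S)=\sum_t g_v(\ell_t,S\cup\{\ell_1,\dots,\ell_{t-1}\}).$$
Repeated occurrences contribute nothing and may be deleted. When a list is fixed, $g_v(t)$ denotes the $t$-th term of $C_v(B\mid\emptyset)$, and $s_v(t)=(x_v(t),y_v(t),f_v(t))$ denotes the state after $t$ tests.

We use *summation by parts* in the following form. If every partial sum of $(a_t)$ is at least the corresponding partial sum of $(a'_t)$, and $W_t\ge0$ is non-increasing, then $\sum W_ta_t\ge\sum W_ta'_t$.

## 3 Linear Versus Optimal Strategies

A linear strategy can drop a subtree that has been refuted. It cannot drop one that has only become expensive to prove. When this happens at every level of a binary tree, nearly all the benefit of skipping disappears.

**Theorem 3** *For infinitely many $n$ there is a unit-cost and-or tree with $n$ tests for which $\mathrm{OPT}=O(\log^2n)$ and $\mathrm{LIN}=\Omega(n/\log^3n)$.* □

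The ratio $\mathrm{LIN}/\mathrm{OPT}$ never exceeds $n$, so this is tight up to logarithmic factors.

## 4 Hardness at Depth Three

There are two sensible ways to try to refute $Z\vee(A_1\wedge A_2)$. One tests $Z$ and $A_1$ early and postpones $A_2$. The other performs $A_1,A_2,Z$ together at an intermediate time. In a conjunction of many such subtrees, these choices interact through a strictly convex function, and they can encode a numerical matching problem.

**Theorem 4** *Finding an optimal linear strategy is NP-hard for trees of depth three, even when the costs are polynomially bounded integers and the probabilities are ratios of such integers. Unless $P=NP$, there is no fully polynomial-time approximation scheme for these trees.* □

## 5 The Dynamic Programming Algorithm RESTART

A depth-first algorithm summarizes a rooted subtree by one cost and one probability. To allow interruptions, we record a cost and a state at several checkpoints. The number of possible summaries grows exponentially with the number of checkpoints, and a good order may interrupt a subtree very many times.

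We therefore keep only short summaries, but let a parent use several of them in succession. Each new summary is charged as though nothing in the subtree had yet been tested. We will show that this overcharge can be made negligible.

### 5.1 Profiles and Plan Graphs

**Definition 5** *A **profile** for $v$ is a sequence $(s_1,z_1),\dots,(s_r,z_r)$ with $s_j\in(0,1]^2\times\{0,1\}$ and $z_j\ge0$. Lists $B_1,\dots,B_r$ of tests of $T_v$ **realize** it if, for every $j$,*
$$s_v(B_1\cup\dots\cup B_j)\le s_j\ \text{ coordinatewise},\qquad C_v(B_j\mid B_1\cup\dots\cup B_{j-1})\le z_j .$$

*A **plan graph** is a directed graph with states as vertex labels, nonnegative arc lengths, and a start vertex labelled $(1,1,1)$. Cut a walk from the start into $r$ consecutive pieces, some possibly empty. It **yields** the profile whose $j$-th entry consists of the label reached after piece $j$ and the length of that piece.* □

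Working upward, we define for each node $v$ a plan graph $\Gamma_v$ and a *table* $\mathcal A_v$. The table consists of all profiles with at most $R_v$ entries that $\Gamma_v$ yields. The bounds $R_v$ are given in §5.2. These tables may be infinite; §5.3 replaces them by small ones. There are three constructions.

**Leaves.** For a test $\ell$, the graph has one arc, of length $c(\ell)$, from the start to a vertex labelled $(p(\ell),1-p(\ell),0)$.

**Products.** For a table $\mathcal A$, let $H(\mathcal A)$ be the following plan graph. For each profile in $\mathcal A$ there is a path out of the start, with labels $s_1,\dots,s_r$ and arc lengths $z_1,\dots,z_r$. Every vertex also has a *restart* arc of length $0$ back to the start.

For an and-node $v$ with two children, a vertex of $\Gamma_v$ is a pair of vertices, one from $H(\mathcal A_{v_1})$ and one from $H(\mathcal A_{v_2})$. It is labelled using (1), and the start is the pair of starts. An arc moves one coordinate along an arc of its own graph. Its length is the length of that arc times the $x$-value of the other coordinate.

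**Windows.** Let $v$ be an and-node with children $v_1,\dots,v_m$, and let $k$ be a parameter. Choose one profile from each child's table. Pad each to $k+1$ entries, where padding inserts copies of $(s,0)$ directly after an entry $(s,z)$. Write the padded profile of child $i$ as $(s_{ij},z_{ij})_{j=0}^k$, and let $x_{ij}$ be the first coordinate of $s_{ij}$.

The resulting *window* records the states $s_0,\dots,s_k$ given by (1), together with

$$z_j=\sum_i z_{ij}\prod_{i'\ne i}x_{i',j-1}\quad(1\le j\le k),\qquad \phi=\sum_i \frac{z_{i0}}{x_{i0}}. \tag{3}$$

Besides its start, $\Gamma_v$ has one path for each window, with labels $s_0,\dots,s_k$ and arc lengths $z_1,\dots,z_k$. Every vertex of $\Gamma_v$ has an *entry* arc to the first vertex of this path. The entry arc has length $\max(\xi,x_0)\,\phi$, where $\xi$ and $x_0$ are the $x$-values at its tail and head.

**Observation 6** *Every profile yielded by $\Gamma_v$ can be realized. The lists can be built efficiently from the walk and from lists realizing the children's profiles.*

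**Proof:** This is clear for a leaf. At an internal node, follow the walk. Whenever a child advances to the next entry of a profile, append the list for that entry. Restarts and padding append nothing.

By monotonicity, tests listed for earlier profiles can only lower the later states and costs. So the true state is always at most the current label. By (2), the true cost of an arc is at most its length, except possibly for entry arcs.

For an entry arc, let $\xi_i$ be the true current $x$-value of child $i$, so that $\prod_i\xi_i\le\xi$. Number the children in non-decreasing order of $x_{i0}/\xi_i$, and append their first lists in that order. Put
$$\Pi_i=\prod_{i'\le i}x_{i'0}\prod_{i'>i}\xi_{i'} .$$
By (2), the list of child $i$ costs at most $\Pi_i z_{i0}/x_{i0}$. The ratios $\Pi_i/\Pi_{i-1}$ are non-decreasing, so $\Pi_i\le\max(\Pi_0,\Pi_m)\le\max(\xi,x_0)$. Summing over $i$ gives the required bound. □

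### 5.2 The Restart Theorem

We may assume that $1/\varepsilon$ is a positive integer. Put $\delta=\varepsilon/(72n^2)$. We use the constructions in two ways.

**The shallow version.** For a tree of depth $d$, put $\eta=\varepsilon/(8d)$ and $L=2/\eta^2$. A node at distance $j$ from the root has $R_v=1+(L+1)j$. Every internal node uses windows, with $k=2(R_v+L)$. Thus $R_v=O(d^3/\varepsilon^2)$ for all $v$.

**The deep version.** Replace every internal node by a binary tree of nodes of the same type. By (1), (2) and Observation 2, this changes the cost of no linear strategy. Put $h=\lceil\log_2n\rceil$ and $\eta=\varepsilon/(8h)$. Every internal node uses products, and every $R_v$ equals $R=GK$, where

$$G=(2h+1)\Big\lceil\frac2\eta\ln\frac{16}\delta\Big\rceil,\qquad K=\Big\lceil\frac{64}\eta\ln\frac2\delta\Big\rceil+1 . \tag{4}$$

Thus $R=O(\log^5(n/\varepsilon)/\varepsilon^2)$.

**Theorem 7 (The Restart Theorem)** *In either version, the table of the root contains a one-entry profile $(s,z)$ with flag $0$ and*
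$$z\le e^{\varepsilon/4}(1+\delta)^{2n^2}\,\mathrm{LIN}(T).\qquad\square$$

In the shallow version, we cut time into rounds during which every child becomes less likely to be needed. Replaying the past is then cheap on average, and each level of the tree loses a factor of at most $e^{2\eta}$.

The deep version cannot afford such a loss at every level. There the checkpoints come from nested dyadic partitions of time, and a test pays for their coarseness only when its interval shrinks. This happens at most $h$ times. Restarts are paid for by a potential that decreases when the cost is divided between two periods.

### 5.3 Rounding the Tables

**Theorem 8** *Let $R=\max_vR_v$. In time $(N/\delta)^{O(R)}$ one can compute a set of profiles for the root, with lists realizing them, that has the following property. For every one-entry profile $(s,z)\in\mathcal A_{\rm root}$, the set contains a one-entry profile with the same flag and with cost at most $(1+\delta)^{16n^2}z$.* □

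The algorithm RESTART runs the version with the smaller $R$ and computes this set. It selects the cheapest one-entry profile with flag $0$, and returns the corresponding list with repetitions deleted.

**Theorem 9** *For every and-or tree $T$, RESTART returns a linear strategy of expected cost at most $(1+\varepsilon)\mathrm{LIN}(T)$. It is deterministic and runs in time*
$$(N/\varepsilon)^{O(\min\{d^3,\ \log^5(n/\varepsilon)\}/\varepsilon^2)} .$$

**Proof:** The flag ensures that the list contains every test. By Observation 2 and Theorems 7 and 8, the approximation ratio is at most
$$e^{\varepsilon/4}(1+\delta)^{18n^2}\le e^{\varepsilon/2}\le1+\varepsilon .$$
The running time follows from the bounds on $R$. □

**Corollary 10** *For every fixed depth $d\ge3$, the best linear strategy has a polynomial-time approximation scheme, and has no fully polynomial one unless $P=NP$. For unrestricted depth, approximating it within a constant factor greater than $1$ is not NP-hard unless all of NP can be solved in quasi-polynomial time.* □

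## 6 Conclusions

**Future Work:** For unrestricted depth our scheme is quasi-polynomial, and we do not know whether a polynomial-time scheme exists. Our hardness proof uses unequal costs, so it does not settle exact computation for unit-cost trees of depth three. The exponents in Theorem 9 are large, and it would be useful to learn how well small tables perform in practice.

**Contributions:** Exact optimization of linear strategies, which is easy at depth two, becomes strongly NP-hard at depth three. Approximation within $1+\varepsilon$ takes polynomial time at every fixed depth and quasi-polynomial time in general. These guarantees are relative to the best linear strategy, whose worst-case ratio to the unrestricted optimum is $n^{1-o(1)}$.

## A Theorem 4

**Proof of Theorem 4:** The tree will be a conjunction of $M$ gadgets. Put $\alpha=1/(100M)$ and $\lambda=1-\alpha$.

**The gadget.** Given three *prices* $1\le\rho^-<\rho^0<\rho^+\le1.1$, define $r$ by
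$$\lambda^2r=\tfrac23(1+\lambda)\rho^0-\lambda\rho^+-(1-\lambda^2)\rho^- .$$
Since $0.99\le\lambda<1$, we have $0.2<r<0.5$. The gadget is $Z\vee(A_1\wedge A_2)$, with these parameters:

| Test | Failure probability | Cost |
|---|---|---|
| $Z$ | $2/3$ | $(\rho^--r)\alpha$ |
| $A_1$ | $q_1=3\alpha/2$ | $rq_1$ |
| $A_2$ | $q_2=\lambda q_1/(1-q_1)$ | $\rho^+q_2$ |

It is false with probability $\frac23(1+\lambda)q_1=1-\lambda^2$.

We associate with the gadget two *price functions* on $[0,1]$, both infinite above $1-\lambda^2$. The *split* function equals $\rho^-$ on $[0,\alpha]$ and $\rho^+$ on $(\alpha,1-\lambda^2]$. The *joint* function equals $\rho^0$ on $[0,1-\lambda^2]$.

**Claim 1:** *For each order of the gadget's tests, one of the two price functions $P$ has the following property. Every prefix that refutes the gadget with probability $\beta$ has expected cost, within the gadget, at least $\int_0^\beta P$. Equality holds for $(Z,A_1)$ and $(Z,A_1,A_2)$ with the split function, and for $(A_1,A_2,Z)$ with the joint function.*

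Proof: Prefixes with $\beta=0$ need no argument. The prefix $(Z,A_1)$ has $\beta=\alpha$ and costs $(\rho^--r)\alpha+\frac23rq_1=\rho^-\alpha$. Appending $A_2$ adds $\lambda\alpha$ to $\beta$ and $\rho^+\lambda\alpha$ to the cost. The order $(A_1,A_2,Z)$ costs
$$q_1\big[r+\lambda\rho^++(1-\lambda^2)(\rho^--r)\big]=(1-\lambda^2)\rho^0 .$$

Because $r<\rho^+$, evaluating $A_1\wedge A_2$ costs more when $A_2$ goes first. So the joint function works for $(A_2,A_1,Z)$, and the split bound holds for the whole of $(Z,A_2,A_1)$. The prefix $(Z,A_2)$ has $\beta=\frac23q_2$ and costs at least $\rho^+\beta$, so it also meets the split bound.

Finally, $(A_i,Z,A_j)$ has the same refutation probabilities as $(Z,A_i,A_j)$, and its prefixes of lengths two and three cost no less. □

Choose a price function $P_i$ for each gadget $i$, and let $U_1,\dots,U_M$ be independent and uniform on $[0,1]$. Let $V$ be the expectation of $\min_iP_i(U_i)$, where an infinite minimum is counted as $0$.

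**Claim 2:** *$\mathrm{LIN}$ is the minimum of $V$ over all choices of price functions.*

Proof: Fix an order of all the tests, and choose each $P_i$ by Claim 1. Let $\beta_i(t)$ be the probability that the first $t$ tests refute gadget $i$. Put $W_i(t)=\prod_{j\ne i}(1-\beta_j(t-1))$. By (2) and summation by parts, the cost of the order is
$$\sum_{i,t}W_i(t)g_i(t)\ \ge\ \sum_{i,t}W_i(t)\int_{\beta_i(t-1)}^{\beta_i(t)}P_i .$$
Say that gadget $i$ *fires* at the first $t$ with $U_i\le\beta_i(t)$. The right side is the expected value of $P_i(U_i)$ for the first gadget to fire, counted as $0$ if none fires. This is at least $V$.

Conversely, fix the price functions. Give a split gadget the blocks $(Z,A_1)$ and $(A_2)$, with prices $\rho^-$ and $\rho^+$. Give a joint gadget the block $(A_1,A_2,Z)$, with price $\rho^0$. List all blocks in order of price. Then $W_i$ is constant on each block of gadget $i$, and the first gadget to fire has the least price. So both inequalities above are equalities. □

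Let a split gadget place one *token* at $\rho^-$ and one at $\rho^+$. Let a joint gadget place two tokens at $\rho^0$. If gadget $i$ has $j$ tokens at prices at most $\rho$, then $\Pr(P_i(U_i)>\rho)=\lambda^j$. Therefore

$$V=\int_0^\infty\Big(\lambda^{\#\{\text{tokens at prices}\ \le\rho\}}-\lambda^{2M}\Big)\,d\rho. \tag{5}$$

**The reduction.** In *Numerical Matching with Target Sums* we are given positive integers $a_1,\dots,a_m$, $b_1,\dots,b_m$ and $\sigma_1,\dots,\sigma_m$. We must decide whether the first two sequences can be permuted so that $a_k+b_k=\sigma_k$ for all $k$. This is NP-complete even when the integers are polynomially bounded [GJ79, problem SP17].

Call $(i,j,k)$ *valid* if $a_i+b_j=\sigma_k$. We may assume that $\sum a_i+\sum b_j=\sum\sigma_k$ and that every $k$ occurs in a valid triple, since otherwise the answer is no. Let $Q$ be one more than the largest input number, and put $J=6Q$. Create one gadget for each valid triple, with the three *positions*
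$$2a_i\ <\ \sigma_k+2Q\ <\ 2b_j+4Q .$$
Its three prices will be the prices assigned below to these positions. The middle position is the average of the outer two. So the sum of the positions of all $2M$ tokens does not depend on which gadgets are split.

Define a *target* multiset of $2M$ tokens as follows. Start with all gadgets joint. Remove two tokens from $\sigma_k+2Q$ for each $k$. Add one token at $2a_i$ for each $i$, and one at $2b_j+4Q$ for each $j$. This also preserves the sum of the positions.

The three kinds of position lie in disjoint ranges. Hence a choice of split gadgets produces the target exactly when their triples use every value of each input sequence with the right multiplicity. Such a choice exists if and only if the matching instance is solvable.

Let $\kappa(j)$ and $\kappa^*(j)$ count the tokens at positions at most $j$, for a given choice and for the target. Equality of the position sums gives
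$$\sum_{j=1}^{J-1}\big(\kappa(j)-\kappa^*(j)\big)=0. \tag{6}$$
Put $\gamma=1/(20J)$. Assign position $j$ the price $\rho_j$, where
$$\rho_1=1,\qquad\rho_{j+1}=\rho_j+\gamma\lambda^{-\kappa^*(j)} .$$
Since $\lambda^{-2M}<2$, all prices lie in $[1,1.1]$. Equation (5) becomes
$$V=1-\rho_J\lambda^{2M}+\gamma\sum_{j=1}^{J-1}\lambda^{\kappa(j)-\kappa^*(j)} .$$

The convex function $t\mapsto\lambda^t-1-t\ln\lambda$ vanishes at $0$. Expanding in powers of $\alpha$ shows that it is at least $\alpha^2/2$ at $t=\pm1$, and hence at every nonzero integer. Put $V^*=1-\rho_J\lambda^{2M}+\gamma(J-1)$. By (6) and Claim 2,

- $\mathrm{LIN}=V^*$ if the matching instance is solvable;
- $\mathrm{LIN}\ge V^*+\gamma\alpha^2/2$ otherwise.

Finally, multiply all costs by $12M/(\gamma\alpha^2)$ and round them up to integers. Scaling makes the gap $6M$, and rounding adds at most $3M$ to the cost of any order. The costs are now polynomially bounded, and the probabilities already have the required form.

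The cost of a given order is computable in polynomial time by Observation 2. So an optimal order decides the matching instance. The relative gap is inverse polynomial, so a fully polynomial-time approximation scheme would decide it too. □

## B Proofs

### B.1 Proof of Theorem 3

We use *sure* tests, which succeed with probability $1$ but must still be performed in order to prove anything. There are finitely many strategies that repeat no test, and the cost of each is continuous in the probabilities. So the bounds persist when $1$ is replaced by a rational number sufficiently close to it.

Let $F_0$ be a sure test. For $j\ge1$, let $F_j$ be the disjunction of two disjoint copies of the *branch*
$$(X\vee Y_j)\wedge F_{j-1}.$$
Here $X$ succeeds with probability $1/2$, and $Y_j$ is a conjunction of $2^{j+1}$ sure tests. Then $F_h$ has $\Theta(h2^h)$ tests. Let $T$ be the disjunction of $(h+1)^2$ copies of $F_h$, so that $n=\Theta(h^32^h)$.

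**An adaptive strategy.** To *explore* $F_0$, perform its test. To explore $F_j$, perform the test $X$ of each branch, and explore that branch's $F_{j-1}$ if $X$ succeeds. When $F_h$ is explored, the expected number of copies of each $F_j$ that are reached is $1$. So the expected cost is at most $2h+1$.

The probability $\pi_j$ that exploration proves $F_j$ satisfies $\pi_0=1$ and $\pi_{j+1}=\pi_j-\pi_j^2/4$. By induction, $\pi_j\ge1/(j+1)$.

Explore the copies of $F_h$ in turn until one is proved. If none is, perform all remaining tests. This shows that
$$\mathrm{OPT}\le(h+1)(2h+1)+e^{-(h+1)}n=O(h^2).$$

**Linear strategies.** Say that a node $v$ has *rate* $a$ if every list $B$ satisfies $C_v(B\mid\emptyset)\ge a\,(1-y_v(B))$.

If all children of an or-node $v$ have rate $a$, then so does $v$. To see this, fix a list and apply the children's rates to each of its prefixes. Summation by parts gives
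$$\sum_tg_v(t)\ \ge\ a\sum_{i,t}\big(y_{v_i}(t-1)-y_{v_i}(t)\big)\prod_{i'\ne i}y_{v_{i'}}(t-1)\ =\ a\sum_t\big(y_v(t-1)-y_v(t)\big).$$
The equality holds because only one child changes at each time.

We now show by induction that $F_j$ has rate $2^j$. This is clear for $F_0$. For $j\geq1$ it suffices to treat a branch. Neither child of a branch can be refuted, so the cost of a list is the sum of its costs in the two children.

- If the list contains all of $Y_j$, each of those tests is performed whenever $X$ is false. The cost is then at least $2^j$.
- Otherwise $X\vee Y_j$ is proved with probability at most $1/2$. The branch is then proved with at most half the probability that $F_{j-1}$ is, and the rate $2^{j-1}$ of $F_{j-1}$ gives the bound.

Thus $T$ has rate $2^h$. A complete order proves $T$ with probability $1$, so $\mathrm{LIN}\ge2^h=\Omega(n/\log^3n)$. □

### B.2 Proof of Theorem 7, Shallow Version

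Fix an optimal order. All quantities $s_v(t)$ and $g_v(t)$ refer to this order.

**Claim 3:** *Let $T_v$ have depth $D$. Let $0=t_0\le t_1\le\dots\le t_r\le n$ with $r\le R_v$, and let $\pi_1\ge\dots\ge\pi_r>0$. Then $\mathcal A_v$ contains a profile with states $s_v(t_1),\dots,s_v(t_r)$ and*
$$\sum_j\pi_jz_j\le e^{2\eta D}\sum_j\pi_j\sum_{t_{j-1}<t\le t_j}g_v(t).$$

The theorem follows by taking $v$ to be the root, with $r=1$, $t_1=n$ and $\pi_1=1$.

Proof: We use induction on $D$. The claim is immediate for a leaf, and when $t_r=0$. Otherwise let $v$ be an and-node. Put
$$w(t)=\pi_j\ \text{ for }t_{j-1}<t\le t_j,\qquad X_i(t)=\prod_{i'\ne i}x_{v_{i'}}(t).$$
By (2), the double sum in the claim equals
$$C=\sum_i\sum_{t\le t_r}w(t)X_i(t-1)g_{v_i}(t).$$

*Rounds.* Starting with $a=0$, take the largest $b\in(a,t_r]$ such that some child $i$ satisfies $X_i(b-1)\ge e^{-\eta}X_i(a)$. The value $b=a+1$ always qualifies. Call $(a,b]$ a *round*, and call one such child its *leader*. Continue from $b$ until $t_r$ is reached. By maximality, every round except the last satisfies

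$$X_i(b)<e^{-\eta}X_i(a)\quad\text{for every child }i. \tag{7}$$

*Choosing the restarts.* For a round $(a,b]$, define its *replay cost* to be
$$w(a+1)\sum_iX_i(a)\sum_{t\le a}g_{v_i}(t).$$
Fix $i$ and $t$, and consider the successive rounds with $a\ge t$. By (7), the coefficients of $g_{v_i}(t)$ in their replay costs decrease geometrically, starting from at most $w(t)X_i(t-1)$. So the replay costs of all rounds sum to at most $C/(1-e^{-\eta})\le2C/\eta$.

Number the rounds consecutively. Some residue class modulo $L=2/\eta^2$ has total replay cost at most $\eta C$. Begin a new *period* at each round in this class, and also at the first round, whose replay cost is $0$. Each period contains at most $L$ rounds. Cut the rounds further at the times $t_j$, and call the resulting intervals *steps*. A period has at most $L+R_v$ steps, and $w$ is constant on each step.

*One window for each period.* Consider a period that begins just after time $a_0$. We apply the inductive hypothesis to each child $v_i$. Its checkpoints are $a_0$ and then the ends of the period's steps. There are at most $1+L+R_v=R_{v_i}$ of these.

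The first checkpoint has weight $w(a_0+1)X_i(a_0)$. The checkpoint for a step $(a,b]$, in a round with leader $i^*$, has weight
$$w(b)X_i(a)\quad\text{if }i=i^*,\qquad\quad w(b)X_i(a)\frac{x_{v_{i^*}}(b)}{x_{v_{i^*}}(a)}\quad\text{if }i\ne i^* .$$
This lies between $w(b)X_i(b)$ and $w(b)X_i(a)$. So each child's weights are non-increasing, as the hypothesis requires.

For every $t\in(a,b]$, the weight of the step is at most $e^\eta w(t)X_i(t-1)$. For the leader, this follows from the definition of a round. For another child $i$, we have $x_{v_{i^*}}(b)\le x_{v_{i^*}}(t-1)$. The remaining factors of $X_i$ are also factors of $X_{i^*}$, so their product falls by a factor of at most $e^\eta$ between times $a$ and $t-1$.

Pad the children's profiles so that each step occupies two entries. The leader advances in the first, and all other children advance in the second. Add padding at the end to reach $k+1$ entries. In the resulting window, the multipliers in (3), times $w(b)$, are exactly the weights just chosen.

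*Joining the windows.* Traverse the windows in order. The entry arc for a period joins two vertices labelled $s_v(a_0)$, so its length is $x_0\phi=\sum_iX_i(a_0)z_{i0}$.

Cut the walk at the times $t_j$, putting each entry arc in the same piece as the first step of its period. The resulting profile has the required states. Its weighted cost is at most
$$e^{2\eta(D-1)}\big(e^\eta C+\eta C\big)\le e^{2\eta D}C.\qquad\square$$

### B.3 Proof of Theorem 7, Deep Version

Again fix an optimal order. Extend time to $\{1,\dots,2^h\}$, with no tests after time $n$. A *dyadic interval of level $j$* is one of the $2^j$ equal consecutive parts of this range, for $0\le j\le h$. Every interval is the disjoint union of its maximal dyadic subintervals. There are at most $2h$ of these, and at most $h$ if the interval begins at $1$.

A *weight* is a non-increasing function $w\ge0$ on the times, with $w(1)>0$. A dyadic interval $I$ is *flat* for $w$ if
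$$0<w(\min I)\le e^\eta w(\max I).$$
The *cells* of $w$ are its maximal flat dyadic intervals. They partition the support of $w$. The *price* of a cell is
$$\pi_w(I)=e^{\eta\cdot\mathrm{level}(I)}\,w(\min I).$$

Across any $2h+1$ consecutive cells, $w$ falls by a factor greater than $e^\eta$. Indeed, their union has at most $2h$ maximal dyadic subintervals. One of these properly contains a cell, and so is not flat.

Put $p=1/(1+\eta)$. For a nonnegative function $a$ of time, define $\|a\|=(\sum_ta(t)^p)^{1/p}$. Since $p<1$,

$$\|a\|+\|a'\|\le\|a+a'\|\ \text{ for disjoint supports},\qquad\|a\|\le e^{\eta h}\sum_ta(t). \tag{8}$$

The second inequality follows from the power mean inequality.

Suppose that $b$ ends a cell of $w$ other than the last. Define two new weights:
$$w^-(t)=\begin{cases}w(t)&t\le b,\\0&t>b,\end{cases}\qquad\quad w^+(t)=\begin{cases}2w(b+1)&t\le b,\\w(t)&t>b.\end{cases}$$
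They describe the work before and after a restart at $b$. The values of $w^+$ on $[1,b]$ pay for the replay.

No dyadic interval containing both $b$ and $b+1$ is flat for $w$, $w^-$ or $w^+$. Hence the cells of $w^-$ are the cells of $w$ up to $b$. The cells of $w^+$ are the cells of $w$ after $b$, preceded by at most $h$ cells covering $[1,b]$.

**Claim 4:** *Let $w$ have more than $R$ cells, and let $g\ge0$ be any function of time. Then there is a cell end $b$, with more than $h$ cells up to it and at least one after it, such that*
$$\|w^-g\|+\|w^+g\|\le(1+\delta)\|wg\|.$$

Proof: Recall $G$ and $K$ from (4). Let $b_0=0$, and for $1\le k\le K$ let $b_k$ be the end of cell number $kG$. Each of $b_1,\dots,b_K$ meets the conditions on the numbers of cells. If $wg=0$, any of them will do. Otherwise scale $g$ so that $\|wg\|=1$, and put
$$A_k=\sum_{t\le b_k}\big(w(t)g(t)\big)^p,\qquad B_k=1-A_k,\qquad E_k=\sum_{t\le b_k}\big(2w(b_k+1)g(t)\big)^p .$$
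For $b=b_k$, the left side of the claimed inequality is $A_k^{1+\eta}+(B_k+E_k)^{1+\eta}$.

By the choice of $G$, we have $w(b_k+1)\le(\delta/16)^2w(t)$ for all $t\le b_{k-1}$. Since $1/2\le p\le1$, it follows that
$$E_k\le2(A_k-A_{k-1})+\delta/8 .$$
Also $B_k+E_k\le B_k+2A_k\le2$. The mean value theorem therefore gives
$$(B_k+E_k)^{1+\eta}\le B_k^{1+\eta}+4E_k .$$
Let $\mu_k=\min(A_k,B_k)\le1/2$. Since $2^{-\eta}\le1-\eta/2$,
$$A_k^{1+\eta}+B_k^{1+\eta}\le1-\eta\mu_k/2 .$$
Combining these three bounds, the left side of the claimed inequality is at most
$$1-\eta\mu_k/2+8(A_k-A_{k-1})+\delta/2 .$$

So if $b_k$ fails, then
$$A_k-A_{k-1}>\frac\eta{16}(\mu_k+\delta).$$
When $A_k\le1/2$, this implies $A_k+\delta>(1+\eta/16)(A_{k-1}+\delta)$. Otherwise it implies $B_{k-1}+\delta>(1+\eta/16)(B_k+\delta)$.

The sequences $A_k+\delta$ and $B_k+\delta$ are monotone and lie in $[\delta,2]$. Each kind of failure therefore occurs at most $(32/\eta)\ln(2/\delta)$ times. In total there are fewer than $K$ failures. □

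**Claim 5:** *Let $T_v$ have depth $D$, and let $w$ be a weight with cells $I_1,\dots,I_r$ from left to right. Then $H(\mathcal A_v)$ yields a profile with states $s_v(\max I_1),\dots,s_v(\max I_r)$ and*
$$\sum_j\pi_w(I_j)\,z_j\le e^{\eta h}(1+\delta)^{2^hD+r}\,\|wg_v\| .$$
*If $r\le R$, this profile can be taken in $\mathcal A_v$.*

Proof: We use induction on $D$, and for fixed $D$, induction on $r$. When $r\le R$ it suffices to find a suitable walk in $\Gamma_v$. The profile then belongs to $\mathcal A_v$, and so $H(\mathcal A_v)$ yields it too.

*Case 1: $r\le R$ and $v$ is a leaf.* Let $t$ be the time of its test. If $w(t)=0$, use the empty walk. Otherwise traverse the single arc in the piece for the cell $I$ containing $t$. Either $I=\{t\}$, or $I$ has level below $h$ and $w(\min I)\le e^\eta w(t)$. In both situations $\pi_w(I)\le e^{\eta h}w(t)$, as required.

*Case 2: $r\le R$ and $v$ is internal,* say an and-node. Put
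$$w_1(t)=w(t)\,x_{v_2}(t-1),\qquad w_2(t)=w(t)\,x_{v_1}(t-1).$$
These weights have the same support as $w$. An interval that is flat for $w_i$ is flat for $w$, so the cells of each $w_i$ refine those of $w$.

Apply the inductive hypothesis to $(v_1,w_1)$ and $(v_2,w_2)$. Interleave the pieces of the two walks in order of the left ends of their cells, breaking ties arbitrarily. This gives a walk in $\Gamma_v$. Cut it according to the cells of $w$. After the piece for a cell $I$, both children have their states at time $\max I$, so the label is $s_v(\max I)$.

Let $I'$ be a cell of $w_1$, contained in the cell $I$ of $w$. When its piece is traversed, the second child has reached time at least $\min I'-1$. So the length of that piece enters our weighted sum with coefficient at most
$$\pi_w(I)\,x_{v_2}(\min I'-1)\ \le\ \pi_{w_1}(I').$$
If $I'=I$, this is an equality. Otherwise it holds because $I'$ has a higher level than $I$ and $w(\min I)\le e^\eta w(\min I')$. The same argument applies to the second child.

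Each $w_i$ has at most $2^h$ cells, so the total is at most
$$e^{\eta h}(1+\delta)^{2^hD}\big(\|w_1g_{v_1}\|+\|w_2g_{v_2}\|\big).$$
By (2), $wg_v=w_1g_{v_1}+w_2g_{v_2}$, and the two terms have disjoint supports. Inequality (8) completes this case.

*Case 3: $r>R$.* Choose $b$ by Claim 4, with $g=g_v$. Both $w^-$ and $w^+$ have fewer than $r$ cells, so the inductive hypothesis applies to them at $v$. In $H(\mathcal A_v)$, follow the walk for $w^-$, take a restart arc, and follow the walk for $w^+$.

Let $I$ be the first cell after $b$. Join the restart arc, and the pieces for the cells of $w^+$ inside $[1,b]$, to the piece for $I$. The cells inside $[1,b]$ have price at least $2w(b+1)$, whereas
$$\pi_w(I)\le e^{\eta h}w(b+1)\le2w(b+1).$$
So the joining does not raise the weighted cost. All other cells keep their prices, and the states are as required. The total is at most
$$e^{\eta h}(1+\delta)^{2^hD+r-1}\big(\|w^-g_v\|+\|w^+g_v\|\big),$$
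and Claim 4 completes this case. □

Apply Claim 5 at the root with $w\equiv1$. There is one cell, its price is $1$, and the state at its end has flag $0$. Since $2^h<2n$ and $D<n$, the exponent $2^hD+1$ is at most $2n^2$. By (8) and Observation 2,
$$z\le e^{2\eta h}(1+\delta)^{2n^2}\sum_tg_{\rm root}(t)=e^{\varepsilon/4}(1+\delta)^{2n^2}\,\mathrm{LIN}(T).\qquad\square$$

### B.4 Proof of Theorem 8

To *round* a positive number is to raise it to the nearest integer power of $1+\delta$. Zeros and flags are unchanged, and numbers at most $1$ remain at most $1$. We carry out the constructions of §5.1 from the leaves upward, using the computed tables of the children. There are two changes.

**Computing windows.** Add the children one at a time. Start with the first child's padded profile and $\phi=z_{10}/x_{10}$. To add a padded profile of child $i$, update the states by (1). Using the old values $x_j$ of the partial window, set
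$$z_j\leftarrow z_j\,x_{i,j-1}+z_{ij}\,x_{j-1},\qquad\phi\leftarrow\phi+z_{i0}/x_{i0}.$$
Without rounding, this computes (3). After each child, round all the numbers, and keep one choice of padded profiles for each distinct record.

The updates are monotone in the partial record. So a stored record is, in every coordinate, at least the exact window of the choice stored with it.

**Computing profiles.** Allow only shortest paths as pieces. For $j=1,\dots,R_v$, generate all pairs consisting of a rounded $j$-entry profile and the vertex where its last piece ends. Keep one walk for each pair. Before rounding a cost entry, lower it to $\sum_\ell c(\ell)$ if it is larger. This is safe because no list costs more than that.

The proof of Observation 6 now supplies lists that realize every computed profile. We delete repetitions, so each stored realization has at most $n$ tests.

**Running time.** Put $\nu_v=\prod_{\ell\in T_v}\min(p(\ell),1-p(\ell))$. Every $x$- or $y$-value at $v$ is at least $\nu_v$. By induction, every nonzero cost entry at $v$ is at least $\nu_v\min_\ell c(\ell)$. Together with the cap on costs, this puts all nonzero stored numbers between $2^{-O(N)}$ and $2^{O(N)}$.

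Each stored number therefore has $O(N/\delta)$ possible values, all of bit length polynomial in $N/\delta$. Profiles and windows contain $O(R)$ numbers, and a profile has $2^{O(R)}$ paddings. All tables and graphs thus have size $(N/\delta)^{O(R)}$. The work is polynomial in that size.

**Accuracy.** Let $n_v$ be the number of nodes of $T_v$. We show by induction that every profile in $\mathcal A_v$ has a computed *counterpart*, with the same length and flags, whose entries satisfy
$$x\le x'\le(1+\delta)^{2n_v-1}x,\qquad y\le y'\le(1+\delta)^{2n_v-1}y,\qquad z'\le(1+\delta)^{4n_v^2}z .$$
This is clear at a leaf. At a node with $m$ children, take a walk yielding the given profile, and replace every child profile that it uses by its counterpart. This gives a walk in the computed graph.

The formulae for $x$ and $y$ in (1) are affine in each argument, with nonnegative coefficients. Increasing one argument by some factor therefore increases the result by at most that factor, and never decreases it. There are at most $m+1$ roundings at $v$. So the error exponent for the states is at most
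$$\sum_i(2n_{v_i}-1)+m+1=2n_v-1 .$$

Each arc length is a sum of cost entries of children, multiplied by state values. The only divisions occur in $\phi$, and their denominators have not decreased. Passing to shortest paths and capping can only lower costs. So the error exponent for the costs is at most
$$4(n_v-1)^2+(2n_v-1)+m+1\le4n_v^2 .$$

Since $T$ has fewer than $2n$ nodes, the theorem follows. □
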